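# SECOND ORDER LARGE DEVIATION EFFICIENCY AND THE CURVATURE OF QUASI-LIKELIHOOD MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quasi-likelihood model specifies only means and variances. We show that it still has a second order theory, if an estimator is judged by the exponential rate of its error probabilities under the least favourable distribution. For smooth identifiable models with independent observations and a known nonsingular variance function, we bound every smooth, first order efficient rate through fourth order in the size of the error. The bound involves a new curvature, which for generalized linear models is Efron's curvature plus a term from the variance function. The bound is attained when the curvature form is nonnegative. This holds for scalar responses with any smooth link and the variance function of any exponential family. For one parameter there is an exact result. If the curvature is positive, thresholding a single estimator gives the best worst-case error exponent for testing every pair of nearby parameter values. Near a point of negative curvature, no real statistic does so. The proofs use a likelihood, given by a permanent, that exists even when no quasi-likelihood does.

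*Key words and phrases:* Quasi-likelihood, variance function, second order efficiency, statistical curvature, large deviations, f-divergence, matrix geometric mean.

## 1. Introduction

The theory of estimation in a curved exponential family has two layers. Fisher information says how well an estimator can do to first order, and the curvature of Efron (1975) says what must be lost at the next order (see also Amari (1985)). Wedderburn (1974) and McCullagh (1983) carried the first layer over to models that specify only two moments. Vos (1992) then found a whole family, the minimum f-divergence estimators, with the first order behaviour of the maximum quasi-likelihood (mql) estimator. He noted that these models have no maximum likelihood estimator. He also noted that the second order efficiency of Rao (1962) is unavailable, because it depends on higher moments.

Second order efficiency has another formulation, developed by Fu (1982) from the work of Bahadur (1960). The probability of an error of size $\delta$ decays exponentially with the sample size, and one expands the exponent in powers of $\delta$. Information appears at order $\delta^2$ and curvature at order $\delta^4$. We show that in this formulation the second layer also survives, provided the exponent must hold for every distribution with the given two moments.

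For example, take one scalar sample whose variance function satisfies $V''\ge-2$. Through fourth order, the best smooth exponent for estimating the mean $\mu$ as $a$ is
$$
\int_\mu^a\frac{a-u}{V(u)}\,du-\frac{V''(\mu)+2}{8V(\mu)^2}(a-\mu)^4 . \tag{1.1}
$$
The integral is Wedderburn's divergence. The second term is the price of not knowing the distribution. Theorem 3.1 gives the corresponding bound for vector responses and vector parameters, and attains it when the curvature is nonnegative. For one parameter, Theorem 4.1 replaces the expansion by an exact exponent for small errors. It shows that the sign of the curvature decides whether one estimator can be optimal at all small error sizes at once.

In the next section we construct a likelihood from two moments and identify the least favourable distributions. Section 3 defines the curvature and treats second order efficiency. Section 4 contains the exact result. These sections assume replicated observations, and Section 5 removes that assumption. The relationship to minimum f-divergence estimators is described in Section 6, and earlier work in Section 7.

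## 2. Two moments and a likelihood

We observe $k$ independent groups. Group $g$ consists of $N$ independent and identically distributed vectors in $\mathbb R^{n_g}$, with mean $\mu_g(\beta)$ and variance matrix $V_g(\beta)$. Let $\mathcal P_\beta$ be the set of all distributions with these moments. We drop the index $g$ when working in one group. The following assumptions hold throughout.

ASSUMPTION 1. The functions $\mu_g$ and $V_g$ are known and infinitely differentiable on an open set $\mathcal B\subset\mathbb R^m$, and each $V_g$ is positive definite.

ASSUMPTION 2. The map $\beta\mapsto(\mu_1,\dots,\mu_k)$ is one-to-one, and $W=\sum_g(\partial\mu_g/\partial\beta)'V_g^{-1}(\partial\mu_g/\partial\beta)$ is nonsingular.

ASSUMPTION 3. The true parameter lies in a compact set $\mathcal B_0$. Estimators take values in a compact neighbourhood $\mathcal B_1\subset\mathcal B$ of $\mathcal B_0$.

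Put $c_N=\prod_g\binom{N+n_g}{n_g}$, a polynomial in $N$. We say that events $A_N$ *have exponent $r$ at $\beta$* if $\limsup N^{-1}\log P(A_N)\le-r$ for every $P\in\mathcal P_\beta$.

DEFINITION 2.1. A *divergence* is a continuous function $D(a,\beta)\ge0$ that vanishes exactly when $a=\beta$. Estimators $\hat\beta$ *attain* $D$ if, for some $r_0>0$, the events $\{D(\hat\beta,\beta)\ge r\}$ have exponent $r$ at $\beta$ for all $\beta\in\mathcal B_0$ and $0<r\le r_0$. They *strongly attain* $D$ if, for the same $\beta$ and $r$,
$$
P\{D(\hat\beta,\beta)\ge r\}\le c_Ne^{-Nr}\qquad\text{for all }N\text{ and all }P\in\mathcal P_\beta . \tag{2.1}
$$

By compactness, only the values of $D$ near the diagonal matter, and we specify divergences only there. A larger $D$ means smaller confidence regions $\{\beta:D(\hat\beta,\beta)<r\}$.

DEFINITION 2.2. For a group with observations $Y_1,\dots,Y_N$, let
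$$
T(\beta)=\frac1{N!}\operatorname{per}\big[\,1+(Y_i-\mu)'V^{-1}(Y_j-\mu)\,\big]_{i,j=1}^N ,
$$
where per is the permanent and $\mu,V$ are evaluated at $\beta$. Put $\Lambda(\beta)=N^{-1}\sum_g\log T_g(\beta)$.

We regard $1/T$ as a likelihood. Suppose the response takes $n+1$ affinely independent values with probabilities $p_l$. The matrix entry is then $1/p_l$ when both observations take the $l$-th value, and $0$ when they differ. So $1/T$ is exactly the multinomial probability of the observed counts.

Write $\tilde Y=(1,Y')'$, with coordinates numbered from $0$, and let
$$
M(\beta)=E\,\tilde Y\tilde Y'=\begin{pmatrix}1&\mu'\\ \mu&V+\mu\mu'\end{pmatrix}.
$$
We use the following facts (Karcher (1977), Lawson and Lim (2011)). Given positive definite matrices $M_j$ and probability weights $w_j$, the equation
$$
\sum_jw_j\log\big(G^{-1/2}M_jG^{-1/2}\big)=0 \tag{2.2}
$$
has a unique positive definite solution $G$, the *geometric mean*. It commutes with congruences $M\mapsto AMA'$ and is monotone in each $M_j$.

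For weights $w_j$ on finitely many points $\beta_j$, let $G_g$ be the geometric mean of the $M_g(\beta_j)$, and put
$$
R(w)=-\sum_g\log(G_g)_{00}.
$$
An affine change of the response alters neither $\Lambda$ nor $R$. To *standardize at $a$* is to make such a change so that $M(a)=I$.

PROPOSITION 2.1. (1) *For every $P\in\mathcal P_\beta$, $E\,e^{N\Lambda(\beta)}=c_N$.*

(2) *For all data and all $w$, $\sum_jw_j\Lambda(\beta_j)\ge R(w)$. In particular $\Lambda\ge0$.*

PROOF. It suffices to treat one group. Let $\Pi$ be the orthogonal projection of $(\mathbb R^{n+1})^{\otimes N}$ onto the symmetric tensors, and let $v=\Pi(\tilde Y_1\otimes\dots\otimes\tilde Y_N)$. The entries of the matrix in Definition 2.2 are $\tilde Y_i'M^{-1}\tilde Y_j$. Hence
$$
T=\langle v,(M^{-1})^{\otimes N}v\rangle=\operatorname{tr}\Big\{\Pi\bigotimes_iM^{-1/2}\tilde Y_i\tilde Y_i'M^{-1/2}\Big\}. \tag{2.3}
$$
By independence, $ET=\operatorname{tr}\Pi=\binom{N+n}n$. This proves (1).

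For (2), put $h=(G^{-1/2})^{\otimes N}v$ and $B_j=\log(G^{-1/2}M(\beta_j)G^{-1/2})$. Let $\hat B_j$ be the sum of the $N$ operators that act as $B_j$ on one tensor factor. Then $T(\beta_j)=\langle h,e^{-\hat B_j}h\rangle$, and Jensen's inequality gives
$$
\log T(\beta_j)\ge\log|h|^2-\langle h,\hat B_jh\rangle/|h|^2 .
$$
By (2.2), the last term averages to zero. If $e_0$ is the coordinate vector numbered $0$, then $1=\langle v,e_0^{\otimes N}\rangle^2\le|h|^2G_{00}^N$ by the Cauchy–Schwarz inequality. This proves (2). ∎

For two points, $R$ comes from actual distributions. Fix $\beta_1,\beta_2$. In each group, simultaneous diagonalization gives a basis $\{z_l\}$ and numbers $\rho_l>0$ with
$$
M(\beta_1)=\sum_lz_lz_l',\qquad M(\beta_2)=\sum_l\rho_lz_lz_l' .
$$
The geometric mean with weights $(1-\alpha,\alpha)$ is $\sum\rho_l^\alpha z_lz_l'$. Write $R_\alpha$ for the corresponding value of $R$.

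Discard the $z_l$ whose coordinate $0$ vanishes, and write the others as $\pm\sqrt{p_l}\,(1,y_l')'$. Let $Q_\alpha$ put mass proportional to $p_l\rho_l^\alpha$ at $y_l$, independently over groups. Then $Q_0$ and $Q_1$ have the means prescribed by $\beta_1$ and $\beta_2$, and at most the prescribed variances. The $Q_\alpha$ form an exponential family with cumulant function $-R_\alpha$.

Let $r_1(\alpha)$ and $r_2(\alpha)$ be the Kullback information of $Q_\alpha$ relative to $Q_0$ and $Q_1$. Then
$$
R_\alpha=(1-\alpha)r_1(\alpha)+\alpha r_2(\alpha),\qquad dR_\alpha/d\alpha=r_2(\alpha)-r_1(\alpha). \tag{2.4}
$$

Define $K(\beta_1,\beta_2)=r_2(0)$. After standardizing at $a$,
$$
K(a,\beta)=-\sum_g\{\log M_g(\beta)\}_{00}. \tag{2.5}
$$
Now apply the identity $-\log x=1-x+(1-x)^2\int_0^1(1-t)\{t+(1-t)x\}^{-1}dt$ to $M_g(\beta)$. With $d_g=\mu_g(a)-\mu_g(\beta)$, we obtain
$$
K(a,\beta)=\sum_g\int_0^1(1-t)\,d_g'\big\{tV_g(a)+(1-t)V_g(\beta)+t(1-t)d_gd_g'\big\}^{-1}d_g\,dt. \tag{2.6}
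$$
Thus $K$ is a smooth divergence, and $K(a,a+\delta)=\frac12\delta'W\delta+O(|\delta|^3)$.

PROPOSITION 2.2. *Let $i\in\{1,2\}$. If events $A_N$ have exponent $r>r_i(\alpha)$ at $\beta_i$, then $Q_\alpha(A_N)\to0$.*

PROOF. Take $i=1$, and let $\Sigma\le V$ be the variance of $Q_0$ in a group. Mix $Q_0$, with weight $1-\eta$, and the normal distribution with the same mean and variance $\Sigma+(V-\Sigma)/\eta$. This gives $P\in\mathcal P_{\beta_1}$ with $Q_0(A_N)\le(1-\eta)^{-kN}P(A_N)$. Since $\eta$ is arbitrary, $\limsup N^{-1}\log Q_0(A_N)\le-r$.

Choose $r'$ between $r_1(\alpha)$ and $r$. By the law of large numbers, the likelihood ratio of $Q_\alpha$ to $Q_0$ is at most $e^{Nr'}$ with $Q_\alpha$-probability tending to one. Hence $Q_\alpha(A_N)\le e^{Nr'}Q_0(A_N)+o(1)\to0$. ∎

COROLLARY 2.1. *Let $S=\{\beta\in\mathcal B_0:\Lambda(\beta)\le r_0\}$.*

(1) *The diameter of $S$ tends to $0$ with $r_0$, uniformly in $N$ and the data.*

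(2) *Suppose that for all $N$ and all data some $a\in\mathcal B_1$ satisfies $D(a,\beta)\le\Lambda(\beta)$ for every $\beta\in S$. Then $D$ is strongly attained.*

(3) *Suppose $D$ is attained. If $\beta_1,\beta_2\in\mathcal B_0$ are sufficiently close and $0\le\alpha\le1$, then some $a\in\mathcal B_1$ satisfies $D(a,\beta_i)\le r_i(\alpha)$ for $i=1,2$.*

PROOF. Any two points of $S$ have $R_{1/2}\le r_0$, by Proposition 2.1. The function $R_{1/2}$ is continuous, and it is positive off the diagonal because $Q_0\ne Q_1$ there. This gives (1).

For (2), let $\hat\beta$ be the lexicographically smallest $a$ such that $\min\{D(a,\beta),r_0\}\le\Lambda(\beta)$ for all $\beta\in\mathcal B_0$. The condition is closed in $a$ and the data, so $\hat\beta$ is measurable. For $r\le r_0$, the event $D(\hat\beta,\beta)\ge r$ implies $\Lambda(\beta)\ge r$. Markov's inequality now gives (2.1).

For (3), Proposition 2.2 shows that for small $\eta>0$ both inequalities $D(\hat\beta,\beta_i)<r_i(\alpha)+\eta$ hold with $Q_\alpha$-probability tending to one. Let $\eta\to0$ and use compactness. ∎

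## 3. Second order efficient estimators

Standardize at $a$, and let $L_p$ and $L_{pq}$ be the first and second derivatives of $\log M(\beta)$ at $\beta=a$. Repeated parameter indices are summed, and $[A,B]=AB-BA$.

DEFINITION 3.1. For a symmetric $m\times m$ matrix $X$ and $\xi\in\mathbb R^m$, put $E=\xi^pL_p+X^{pq}L_{pq}$ in each group, and
$$
F_a(X,\xi)=\sum_g\Big\{\sum_{i\ge1}E_{i0}^2-\frac13X^{pq}[L_p,[L_q,E]]_{00}\Big\}. \tag{3.1}
$$
The *curvature* of the model at $a$ is $\Gamma_a(X)=\min_\xi F_a(X,\xi)$.

The function $F_a$ is a quadratic form with $F_a(0,\xi)=\xi'W\xi$. So the minimizer $\xi_a(X)$ is linear in $X$, and $\Gamma_a$ is a quadratic form. Both depend smoothly on $a$. The following lemma, proved in the Appendix, explains the definition.

LEMMA 3.1. *For $a\in\mathcal B_1$ and weights $w_j$ on points $\beta_j=a+\delta_j$, put*
$$
\bar\delta=\sum w_j\delta_j,\qquad X=\sum w_j\delta_j\delta_j',\qquad \varepsilon_l=\sum w_j|\delta_j|^l .
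$$
*Fix $c_0$. Uniformly over all $a$ and $w$ with $\max|\delta_j|$ sufficiently small and $|\bar\delta|\le c_0\varepsilon_2$,*
$$
\sum_jw_jK(a,\beta_j)=R(w)+\tfrac18F_a(X,2\bar\delta)+O(\varepsilon_5). \tag{3.2}
$$

Write $\delta=\beta-a$. Call a divergence *efficient* if it is of class $C^4$ and equals $\frac12\delta'W\delta+O(|\delta|^3)$.

THEOREM 3.1. (1) *For some constant $c$, the divergence $K(a,\beta)-c|\delta|^4$ is strongly attained.*

(2) *If $\Gamma_a$ is nonnegative definite for all $a\in\mathcal B_1$, then for some constant $c$ the divergence*
$$
K(a,\beta)-\tfrac18\Gamma_a(\delta\delta')-c|\delta|^5 \tag{3.3}
$$
*is strongly attained.*

(3) *Every attained divergence $D$ satisfies $D\le K$ at sufficiently close points of $\mathcal B_0$. If $D$ is also efficient, then at every interior point $a$ of $\mathcal B_0$,*
$$
D(a,\beta)\le K(a,\beta)-\tfrac18\Gamma_a(\delta\delta')+o(|\delta|^4).
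$$

Thus, when the curvature is nonnegative, one estimator is best through fourth order at every interior parameter value and in every direction.

PROOF. We begin with (2). Let $D$ be (3.3), and let $w$ be supported on a subset of $\mathcal B_0$ of small diameter. Let $\bar\beta$ and $X_0$ be the mean and variance matrix of $w$, and take
$$
a=\bar\beta-\tfrac12\xi_{\bar\beta}(X_0).
$$
In the notation of Lemma 3.1, $|\bar\delta|=O(\varepsilon_2)$ and $X=X_0+\bar\delta\bar\delta'$. Hence $2\bar\delta=\xi_a(X)+O(\varepsilon_2^2)$, and (3.2) gives
$$
\sum_jw_jD(a,\beta_j)\le R(w)+\frac18\Big\{\Gamma_a(X)-\sum_jw_j\Gamma_a(\delta_j\delta_j')\Big\}+(c_1-c)\varepsilon_5 ,
$$
where $c_1$ does not depend on $c$ or $w$. The term in braces is at most zero because $\Gamma_a$ is convex. Take $c=c_1$. Proposition 2.1 then gives
$$
\sum_jw_j\{D(a,\beta_j)-\Lambda(\beta_j)\}\le0 . \tag{3.4}
$$

The Hessian of $D(\cdot,\beta)$ on the diagonal is $W$. We may therefore fix a radius such that each closed ball $\mathcal U$ of that radius, centred in $\mathcal B_0$, lies in $\mathcal B_1$ and has $D(\cdot,\beta)$ convex on it for all $\beta\in\mathcal U$.

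If $S$ is empty, there is nothing to check. Otherwise centre $\mathcal U$ at a point of $S$. For small $r_0$, Corollary 2.1(1) shows that $\mathcal U$ contains $S$, and also the point $a$ chosen above for every $w$ supported on $S$.

By (3.4), every convex combination of the convex functions $D(\cdot,\beta)-\Lambda(\beta)$, $\beta\in S$, is nonpositive somewhere in $\mathcal U$. By the minimax theorem, any finitely many of them are nonpositive at a common point. By compactness, all of them are. Corollary 2.1(2) proves (2).

The same argument proves (1), since $F_a(X,2\bar\delta)=O(\varepsilon_4)$ whatever its sign.

For (3), apply Corollary 2.1(3) with $\alpha=0$. Since $r_1(0)=0$, the point $a$ must be $\beta_1$, and so $D(\beta_1,\beta_2)\le K(\beta_1,\beta_2)$. If $D$ is efficient, the cubic term of $K-D$ at an interior point is both odd and nonnegative, so it vanishes. Hence, locally uniformly,
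$$
K-D=q_a(\delta)+o(|\delta|^4),
$$
where $q_a$ is a quartic form that is continuous in $a$.

Now put weights $\frac12$ on $\beta_\pm=\beta\pm\epsilon v$, where $\beta$ is interior and $v\neq0$. By Corollary 2.1(3) and (2.4), some $a$ satisfies
$$
\tfrac12D(a,\beta_+)+\tfrac12D(a,\beta_-)\le R_{1/2}. \tag{3.5}
$$
This $a$ tends to $\beta$ as $\epsilon\to0$. The left side is strongly convex in $a$ near $\beta$, and its gradient at $\beta$ is $O(\epsilon^2)$. Replacing $a$ by the local minimizer, we may assume $a=\beta+O(\epsilon^2)$. By Lemma 3.1, the left side of (3.5) is then at least
$$
R_{1/2}+\epsilon^4\{\tfrac18\Gamma_\beta(vv')-q_\beta(v)\}+o(\epsilon^4).
$$
Therefore $q_\beta(v)\ge\frac18\Gamma_\beta(vv')$. ∎

The hypothesis of (2) holds in the usual models, whatever the link function.

PROPOSITION 3.1. *The curvature is nonnegative definite if each group is of one of the following types.*

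(1) *The response is scalar, with a variance function $V(\mu)$ satisfying $V''\ge-2$.*

(2) *The variance matrix is constant.*

(3) *The mean is a vector of positive cell probabilities with one cell omitted, and $V=\phi\{\operatorname{diag}(\mu)-\mu\mu'\}$ with $0<\phi\le1$.*

(4) *$m=1$, and $V$ is the variance function of a natural exponential family.*

*The variance function of every scalar natural exponential family satisfies $V''\ge-2$.*

PROOF. Let subscripts denote derivatives of the standardized mean and variance at $a$. Put
$$
U=X^{pq}\mu_p\mu_q',\qquad z=X^{pq}V_p\mu_q,\qquad e=\xi^p\mu_p+X^{pq}\mu_{pq}-z,
$$
and $Z=\xi^pV_p+X^{pq}(V_{pq}-V_pV_q)$. Since $L_p=M_p$ and $X^{pq}L_{pq}=X^{pq}(M_{pq}-M_pM_q)$,
$$
L_p=\begin{pmatrix}0&\mu_p'\\ \mu_p&V_p\end{pmatrix},\qquad E=\begin{pmatrix}-\operatorname{tr}U&e'\\ e&U+Z\end{pmatrix}.
$$
The contribution of the group to (3.1) is therefore
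$$
|e|^2+\tfrac23\big\{(\operatorname{tr}U)^2+\operatorname{tr}U^2+\operatorname{tr}UZ-z'e\big\}. \tag{3.6}
$$
We show that the term in braces is nonnegative.

In case (1), put $\gamma=V'/\sqrt V$. Then $z=\gamma U$ and $Z=\gamma e+V''U$, so the term is $(V''+2)U^2$.

In case (2), $z$ and $Z$ vanish.

In case (3) with $\phi=1$, the standardized matrices $M(\beta)$ commute, so the term is zero. As $\phi$ varies, its first two summands scale as $\phi^{-2}$ and the other two as $\phi^{-1}$. So it equals $(1-\phi)\{(\operatorname{tr}U)^2+\operatorname{tr}U^2\}$.

In case (4), let $\kappa_3,\kappa_4$ be the cumulant tensors of the standardized response $Y$ in the exponential family. Let $\theta$ be the natural parameter and $u=\mu_1$. Then
$$
V_1=\kappa_3(u),\qquad \mu_{11}=\theta_{11}+\kappa_3(u,u),\qquad V_{11}=\kappa_4(u,u)+\kappa_3(\theta_{11}).
$$
The term in braces becomes $X^2\{2|u|^4+\kappa_4(u,u,u,u)-|\kappa_3(u,u)|^2\}$. This is $X^2$ times the residual variance in the linear regression of $(u'Y)^2$ on $Y$.

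The last assertion follows by comparing cases (1) and (4). ∎

*Note A.* For scalar responses, let $\theta_g=\int d\mu_g/V_g$ be the canonical parameter. Then (3.6) gives
$$
\Gamma(\delta\delta')=\min_\xi\sum_gV_g\big(\xi^p\theta_{g,p}+\delta^p\delta^q\theta_{g,pq}\big)^2+\frac23\sum_g\frac{V_g''+2}{V_g^2}\big(\delta^p\mu_{g,p}\big)^4 . \tag{3.7}
$$
The first term is Efron's squared curvature multiplied by $(\delta'W\delta)^2$. It vanishes for the canonical link. The second term has no counterpart in the parametric theory. In an exponential family, $V''\ge-2$ is Pearson's inequality between skewness and kurtosis.

## 4. Chernoff efficient estimators

In this section $m=1$, the set $\mathcal B_0$ is an interval, and $\Gamma(a)=\Gamma_a(1)$. For parameter values $x<y$, let $C(x,y)=\max_\alpha R_\alpha$. This is the information number of Chernoff (1952) for $Q_0$ and $Q_1$. By (2.4), $r_1=r_2=C(x,y)$ at the maximizing $\alpha$. So, by Proposition 2.2, no test of $x$ against $y$ has both error exponents larger than $C(x,y)$.

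DEFINITION 4.1. Real statistics $T_N$ are *Chernoff efficient* on an open interval $J\subset\mathcal B_0$ if each pair $x<y$ in $J$ has a threshold $A$ with the following property. The events $\{T_N\ge A\}$ have exponent $C(x,y)$ at $x$, and the events $\{T_N<A\}$ have exponent $C(x,y)$ at $y$.

In the worst case, such a statistic separates any two parameter values as well as the whole sample does.

We first construct the candidate divergence. For nearby $x$ and $y$, put
$$
\psi_{x,y}(\tau)=\sum_g\log\Big[M_g(x)\exp\Big\{\frac{\tau-x}{y-x}\log\big(M_g(x)^{-1}M_g(y)\big)\Big\}\Big]_{00}.
$$
This is $-R_\alpha$ at $\tau=(1-\alpha)x+\alpha y$. It is symmetric in $x$ and $y$ and extends smoothly to $y=x$, where $\psi_{x,x}''(x)=W(x)$. The signed root of twice the Kullback information in this exponential family is the smooth function
$$
\zeta_{x,y}(\tau,z)=(z-\tau)\Big\{2\int_0^1(1-u)\,\psi_{x,y}''\big(\tau+u(z-\tau)\big)\,du\Big\}^{1/2}.
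$$
Consider the equations
$$
\zeta_{x,y}(\tau,x)=s,\qquad \zeta_{x,y}(\tau,y)=t. \tag{4.1}
$$
Their Jacobian determinant in $(\tau,y)$ at $\tau=y=x$ is $-W(x)$. For small $s$ and $t$, they therefore have a unique nearby solution, which is smooth. Write it as $y=\Phi_{s,t}(x)$. Then
$$
\Phi_{s,t}(x)=x+(t-s)W(x)^{-1/2}+O(s^2+t^2).
$$
By uniqueness, $\Phi_{s,s}$ is the identity and $\Phi_{t,s}$ is the inverse of $\Phi_{s,t}$.

When $s\le0\le t$, equations (4.1) say that $r_1(\alpha)=s^2/2$ and $r_2(\alpha)=t^2/2$ for some $\alpha\in[0,1]$. In particular,
$$
C\big(x,\Phi_{-t,t}(x)\big)=t^2/2,\qquad K\big(x,\Phi_{0,t}(x)\big)=t^2/2. \tag{4.2}
$$
The second identity also holds for $t<0$.

Let $\partial_1\Phi$ and $\partial_2\Phi$ be the derivatives with respect to the two subscripts. Define $\varphi_t(a)$, for small $t$ of either sign, by
$$
\frac{d\varphi_t}{dt}=(\partial_2\Phi)_{-t,t}\big(\Phi_{t,-t}(\varphi_t)\big),\qquad \varphi_0=a. \tag{4.3}
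$$
The derivative at $t=0$ is $W^{-1/2}>0$. Hence $D^*(a,\varphi_t(a))=t^2/2$ defines a smooth divergence $D^*$.

THEOREM 4.1. (1) $D^*(a,\beta)=K(a,\beta)-\frac18\Gamma(a)(\beta-a)^4+O(|\beta-a|^5)$.

(2) *If $\Gamma>0$ on $\mathcal B_0$, then $D^*$ is strongly attained. The estimators that attain it are Chernoff efficient on every sufficiently short open interval in $\mathcal B_0$.*

(3) *If $\Gamma(\beta_0)<0$, then no statistics are Chernoff efficient on an interval containing $\beta_0$.*

(4) *Suppose consistent estimators are Chernoff efficient on $J$. For sufficiently close $x<y$ in $J$, their only possible threshold is the point $a$ with $D^*(a,x)=D^*(a,y)=C(x,y)$.*

Statement (4) says that $D^*$ is forced by the model. Neither (3) nor (4) assumes any smoothness of the statistics. The proof uses the following lemma, in which $s$ and $t$ are small.

LEMMA 4.1. (1) *Let $x<y$ and $s<0<t$. If events $A_N$ have exponent $s^2/2$ at $x$ and their complements have exponent $t^2/2$ at $y$, then $y\ge\Phi_{s,t}(x)$.*

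(2) *Let $\chi_t(a)$ be smooth, with $\chi_0(a)=a$ and $\partial\chi_t/\partial t>0$, and define $D$ by $D(a,\chi_t(a))=t^2/2$. Then $D$ is strongly attained if*
$$
\chi_t(a)\ge\Phi_{s,t}(\chi_s(a))\qquad\text{for all }a\text{ near }\mathcal B_0\text{ and all small }s\le0\le t. \tag{4.4}
$$

PROOF. If (1) fails, then $y=\Phi_{\eta s,\eta t}(x)$ for some $0<\eta<1$. By Proposition 2.2, both $A_N$ and its complement have probability tending to zero under the corresponding $Q_\alpha$. This is impossible.

For (2), take $r_0$ small and put $t(\beta)=\{2\Lambda(\beta)\}^{1/2}$ on $S$. The inequality $D(a,\beta)\le\Lambda(\beta)$ holds for $a$ in the interval
$$
I_\beta=\big[\chi_{t(\beta)}^{-1}(\beta),\ \chi_{-t(\beta)}^{-1}(\beta)\big].
$$
Let $x,y\in S$, and put $s=-t(x)$ and $t=t(y)$. We claim that $y\le\Phi_{s,t}(x)$. Otherwise, since $S$ has small diameter, $y=\Phi_{s-\eta,t+\eta}(x)$ for some small $\eta>0$. Then $r_1(\alpha)>\Lambda(x)$ and $r_2(\alpha)>\Lambda(y)$ for some $\alpha$. This contradicts Proposition 2.1 and (2.4).

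If $a$ is the right end of $I_x$, then (4.4) now gives $y\le\chi_t(a)$. So the left end of $I_y$ is at most the right end of $I_x$. All the intervals therefore have a common point, and Corollary 2.1(2) applies. ∎

PROOF OF THEOREM 4.1. Differentiating $\Phi_{s,t}(\Phi_{t,s}(y))=y$ in $s$ gives
$$
(\partial_1\Phi)_{s,t}(x)+\Phi_{s,t}'(x)\,(\partial_2\Phi)_{t,s}(y)=0,\qquad y=\Phi_{s,t}(x).
$$
By this identity and the chain rule, $t\mapsto\Phi_{-t,t}(\varphi_{-t}(a))$ also solves (4.3). Hence
$$
\varphi_t(a)=\Phi_{-t,t}(\varphi_{-t}(a)). \tag{4.5}
$$
The smooth function $\varphi_t(a)-\Phi_{s,t}(\varphi_s(a))$ vanishes when $s=t$. By (4.5) it vanishes when $s=-t$, and by (4.3) so does its derivative in $t$. Therefore
$$
\varphi_t(a)-\Phi_{s,t}(\varphi_s(a))=(t-s)(t+s)^2\,h(a;s,t) \tag{4.6}
$$
for a smooth function $h$. Putting $s=0$ and using (4.2), we find
$$
K(a,\varphi_t(a))=t^2/2+bt^4+O(|t|^5),\qquad b=W^{1/2}h(a;0,0).
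$$

To identify $b$, apply Lemma 3.1 with weights $(1-\alpha,\alpha)$ on $x=\varphi_{-t}(a)$ and $y=\varphi_t(a)$. Here $X=t^2/W+O(t^3)$. For every $\alpha$ with $\bar\delta=O(t^2)$,
$$
R_\alpha=t^2/2+bt^4-\tfrac18F_a(t^2/W,2\bar\delta)+O(t^5).
$$
By (4.2) and (4.5), the maximum of $R_\alpha$ is $t^2/2$. At the maximizing $\alpha$, equations (4.1) give $\bar\delta=\tau-a=O(t^2)$. So $b\ge\Gamma/(8W^2)$. Choosing $\alpha$ instead so that $2\bar\delta=\xi_a(t^2/W)$ gives the reverse inequality. This proves (1), and shows that
$$
h(a;0,0)=\Gamma(a)/\{8W(a)^{5/2}\}. \tag{4.7}
$$

Suppose $\Gamma>0$ on $\mathcal B_0$. Then (4.6) and (4.7) give (4.4) for $\chi=\varphi$, so $D^*$ is strongly attained. By (4.5), any close pair can be written as $x=\varphi_{-t}(a)$, $y=\varphi_t(a)$, and then $C(x,y)=t^2/2$. The event $\hat\beta\ge a$ implies $D^*(\hat\beta,x)\ge t^2/2$. The event $\hat\beta<a$ implies $D^*(\hat\beta,y)\ge t^2/2$. This proves (2).

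Now let $T_N$ be Chernoff efficient, and let $A(a,t)$ be any threshold for the pair $\varphi_{-t}(a)<\varphi_t(a)$. Suppose that $A(a',t')\le A(a,t)$ and $\varphi_{-t'}(a')<\varphi_t(a)$. The events $\{T_N\ge A(a,t)\}$ then have exponent $t'^2/2$ at $\varphi_{-t'}(a')$, and their complements have exponent $t^2/2$ at $\varphi_t(a)$. By Lemma 4.1(1) and (4.6),
$$
\varphi_t(a')-\varphi_t(a)\le(t+t')(t-t')^2\,h(a';-t',t). \tag{4.8}
$$

For (3), take $a=a'=\beta_0$ and two distinct small levels $t,t'>0$, labelled so that their thresholds are in the required order. Then (4.8) gives $h\ge0$, which contradicts (4.7).

For (4), take nearby $a<a'$ and small $t,t'>0$. Divide the segment from $(a,t)$ to $(a',t')$ into $l$ equal steps. Over one step, the left side of (4.8) is positive and of exact order $l^{-1}$, while the right side is $O(l^{-2})$. For large $l$ the threshold must therefore increase at every step. Hence $A(a,t)<A(a',t')$.

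Consistency places each threshold between the two points of its pair, so $A(a',t')\to a'$ as $t'\to0$. Letting $a'\downarrow a$ gives $A(a,t)\le a$. The same argument from the left gives $A(a,t)\ge a$. ∎

*Power Variance Example.* For one scalar sample with $\beta=\mu$, formula (3.7) gives $\Gamma=\frac23(V''+2)/V^2$. Take $V=\sigma^2\mu^d$ on $(0,\infty)$, the family studied by Vos. If $d\le0$ or $d\ge1$, a Chernoff efficient estimator exists near every mean. If $0<d<1$, then $V''<-2$ for small $\mu$, and none exists there. These are also the powers for which there is no exponential family.

*Note B.* Constant variance gives a check on the coefficients. If $V=1$, the least favourable distributions for $a\pm\epsilon$ are supported on $a\pm(1+\epsilon^2)^{1/2}$, and $C=\frac12\log(1+\epsilon^2)$. By symmetry, $D^*=\frac12\log\{1+(a-\mu)^2\}$, which agrees with (1.1).

## 5. Unreplicated designs

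Let $Y_1,Y_2,\dots$ be independent, and let $Y_i$ have the positive definite moment matrix $M(u_i,\beta)$. Suppose the covariates $u_i$ lie in a compact metric space and their empirical distributions $\nu_N$ converge weakly to $\nu$. Suppose $M$ and all its derivatives in $\beta$ are jointly continuous.

Let $\mathcal P_\beta$ contain all independent sequences with these moments, and replace every sum over groups by an integral against $\nu$. In Assumption 2, require that different parameters give different means on a set of positive $\nu$-measure.

PROPOSITION 5.1. *In this setting Theorems 3.1 and 4.1 hold, with some sequence $c_N=e^{o(N)}$ in (2.1).*

PROOF. The data enter the proofs only through Propositions 2.1 and 2.2, and Proposition 2.1(1) is used only as an upper bound. We extend these two results.

Given $\eta>0$, divide the covariate space into finitely many cells. Choose a point $v_g$ in each, with the cells so small that
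$$
e^{-\eta}M(v_g,\beta)\le M(u,\beta)\le e^\eta M(v_g,\beta)
$$
for all $u$ in cell $g$ and all $\beta\in\mathcal B_0$. Compute $T_g$ from the observations in cell $g$, using $M(v_g,\beta)$, and put $\Lambda=N^{-1}\sum_g\log T_g$. By (2.3), $Ee^{N\Lambda(\beta)}$ is at most $e^{\eta N}$ times a polynomial in $N$.

Let $R_u(w)$ be the contribution to $R(w)$ at covariate $u$. Since the geometric mean is monotone and homogeneous, Proposition 2.1(2) gives
$$
\sum_jw_j\Lambda(\beta_j)\ge\int R_u(w)\,d\nu_N(u)-\eta .
$$
For the same reason, the functions $u\mapsto R_u(w)$, with $w$ supported on $\mathcal B_0$, are uniformly bounded and equicontinuous. So the integral tends to $R(w)$ uniformly in $w$. Let $\eta\to0$ slowly and add a suitable $o(1)$ to $\Lambda$. Then Proposition 2.1(2) holds exactly, and $Ee^{N\Lambda(\beta)}\le e^{o(N)}$ uniformly.

For Proposition 2.2, construct $Q_\alpha$ separately at each $u_i$. The log likelihood ratios are independent and uniformly bounded, and their means are continuous functions of $u_i$. The law of large numbers applies as before. ∎

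## 6. Relationship to minimum f-divergence estimators

We return to replicated data. The mql and minimum f-divergence estimators depend on the data only through the group means. No such estimator has exponentially small errors throughout the model.

PROPOSITION 6.1. *If $\mathcal B_0$ has at least two points, no function of the group means attains any divergence.*

PROOF. Suppose $\hat\beta$ does. Take $\beta_1\ne\beta_2$, and take $r$ so small that the sets $\{a:D(a,\beta_i)<r\}$ are disjoint. Let $A_N$ be the set of vectors of group means within distance one of their expectation under $\beta_2$ for which $D(\hat\beta,\beta_2)<r$.

Under the normal distribution in $\mathcal P_{\beta_2}$, the probability of $A_N$ tends to one. The density of the means is $O(N^{n/2})$, where $n=\sum n_g$. So $A_N$ has volume at least a constant times $N^{-n/2}$.

Now take multivariate $t$ distributions with three degrees of freedom in $\mathcal P_{\beta_1}$. Conditioning on all but one observation in each group shows that, on bounded sets, the density of the means is at least a constant times $N^{-3k}$. Hence $P\{D(\hat\beta,\beta_1)\ge r\}$ decays at most polynomially, a contradiction. ∎

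One can still ask whether another estimator attains an f-divergence. Consider one scalar sample, with $\beta=\mu$ in an interval and $f$ a smooth diffeomorphism. Vos's divergence is
$$
D_f(a,\mu)=\int_\mu^a\frac{f(a)-f(u)}{f'(u)V(u)}\,du .
$$
For affine $f$ it is Wedderburn's divergence, which we write as $D_V$.

PROPOSITION 6.2. *If $D_f$ is attained, then $f''=0$ and $V''\le-2$ in the interior of $\mathcal B_0$. Conversely, if $V''\le-2$ on $\mathcal B$, then $D_V$ is strongly attained.*

PROOF. For $x<y$, let $\bar V$ be the quadratic with $\bar V''=-2$ that equals $V$ at $x$ and $y$. It is the variance function of the distributions supported on its two roots, so the $Q_\alpha$ are distributions of this kind. If $Q_\alpha$ has mean $b\in[x,y]$, then
$$
r_1(\alpha)=D_{\bar V}(b,x),\qquad r_2(\alpha)=D_{\bar V}(b,y). \tag{6.1}
$$
On $[x,y]$ we have $\bar V(u)-V(u)=\frac12(V''+2)(u-x)(y-u)+O(|y-x|^3)$. Integration gives
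$$
K(a,\mu)=D_V(a,\mu)-\frac{V''+2}{24V^2}(a-\mu)^4+O(|a-\mu|^5). \tag{6.2}
$$
Also $D_f=D_V+f''(a-\mu)^3/(6f'V)+O(|a-\mu|^4)$. The bound $D_f\le K$ of Theorem 3.1 therefore forces $f''=0$, and then $V''\le-2$.

Conversely, suppose $V''\le-2$, so that $V\ge\bar V$ on $[x,y]$. Let $\chi_t$ correspond to $D_V$ as in Lemma 4.1. For $s\le0\le t$, take $x=\chi_s(a)$ and $y=\Phi_{s,t}(x)$. By (6.1), some $b\in[x,y]$ satisfies
$$
D_V(b,x)\le s^2/2=D_V(a,x),\qquad D_V(b,y)\le t^2/2 .
$$
Thus $b\le a$ and $y\le\chi_t(b)\le\chi_t(a)$, which is (4.4). ∎

Formula (1.1) follows from Theorem 3.1, (3.7) and (6.2).

*Note C.* A divergence determines a metric and a pair of dual connections through its derivatives up to order three (Eguchi (1983)). The proof of Theorem 3.1 shows that every attained efficient divergence agrees with $K$ to that order. So the two moments select one dual geometry. When a quasi-likelihood exists, (2.6) shows that this is Vos's geometry with $f$ the identity. It remains defined when no quasi-likelihood exists.

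*Note D.* Nothing of the first order theory need be given up. Let $\hat\beta$ strongly attain an efficient $D$, and let $\hat\beta_f$ be a $\sqrt N$-consistent minimum f-divergence estimator. Use $\hat\beta_f$ when it lies in $\mathcal B_1$ and within $N^{-1/4}$ of $\hat\beta$, and use $\hat\beta$ otherwise. By uniform continuity, the resulting estimator attains $D$. By (2.1), it equals $\hat\beta_f$ with probability tending to one. In particular, our criterion does not rank estimators in Rao's sense, and Vos's observation about that sense stands.

## 7. Conclusion and related research

The mean and variance functions determine a likelihood, a divergence and a curvature. The curvature bounds worst-case large deviation efficiency at second order. With one parameter, its sign decides whether an exactly efficient estimator exists locally.

Some restrictions remain. The results concern levels $r\le r_0$. The dispersion must be known, although (2.3) shows that an upper bound suffices for (2.1). We have not settled fourth order attainability when the curvature form fails to be nonnegative, or Chernoff efficiency at points where $\Gamma=0$.

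The closest parametric work is that of Fu (1982) and of Kester and Kallenberg (1986) on Bahadur's bound. Building an estimator from optimal tests, for one fixed error size, goes back to Huber (1968) and Sievers (1978). Kitamura (2001) proves large deviation optimality of empirical likelihood tests of moment conditions.

For a scalar mean, the first order constant under a variance assumption was attained by Catoni (2012), and for unknown variance by Lee and Valiant (2020). Van Parys and Zwart (2026) construct optimal mean estimators by convex analysis. Gupta, Hopkins and Price (2024) studied the constant for vectors, and arXiv:2612.09049 reports an estimator that attains it in each fixed dimension. We claim no priority for these cases of constant variance. Our contribution is the curvature, the second order bound for general variance functions and regression models, and the exact theory of Section 4.

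Several tools are borrowed. The two-point distributions of Section 2 are the reverse test of Matsumoto (2013), applied to moment matrices. Nishiyama and Sason (2020) obtained $K$ in the scalar case, and Bach (2022) bounds divergences by moment matrices. The proof of Proposition 2.1(2) uses the convexity idea of Kempf and Ness (1979). Products of linear functions of the observations, on which (2.3) is based, appear in the projected likelihood of McLeish and Small (1992).

## Appendix

We prove Lemma 3.1. It suffices to treat one group, standardized at $a$. We use $\varepsilon_i\varepsilon_l\le\varepsilon_{i+l}$ throughout.

Put $B_j=\log M(\beta_j)$ and $\bar B=\sum w_jB_j$. Let $E$ be as in Definition 3.1, with $\xi=2\bar\delta$. Taylor's formula gives
$$
B_j=\delta_j^pL_p+O(|\delta_j|^2),\qquad \bar B=\tfrac12E+O(\varepsilon_3),\qquad E=O(\varepsilon_2). \tag{A.1}
$$
Write the geometric mean as $G=e^H$. By monotonicity, $\|H\|\le\max\|B_j\|$, so $H$ is small.

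The function $\log(e^{-H/2}e^Be^{-H/2})-B+H$ is analytic near the origin and vanishes when either argument is zero. The symmetric Baker–Campbell–Hausdorff formula gives
$$
\log(e^{-H/2}e^Be^{-H/2})=B-H-\tfrac1{12}[B,[B,H]]+O\big(\|B\|^3\|H\|+\|B\|\,\|H\|^2\big).
$$
Substitute this in (2.2). We obtain first $\|H\|\le2\|\bar B\|=O(\varepsilon_2)$, and then
$$
H=\bar B-\frac1{12}\sum_jw_j[B_j,[B_j,\bar B]]+O(\varepsilon_5). \tag{A.2}
$$
Next,
$$
-R(w)=\log(e^H)_{00}=H_{00}+\frac12\sum_{i\ge1}H_{i0}^2+O(\|H\|^3).
$$
By (2.5), $\sum w_jK(a,\beta_j)=-\bar B_{00}$. Adding these and using (A.2),
$$
\sum_jw_jK(a,\beta_j)-R(w)=\frac12\sum_{i\ge1}\bar B_{i0}^2-\frac1{12}\sum_jw_j[B_j,[B_j,\bar B]]_{00}+O(\varepsilon_5).
$$
By (A.1), the right side is $\frac18F_a(X,2\bar\delta)+O(\varepsilon_5)$. ∎
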